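# Grid-Independent Convergence of a Gradient Method for Barrier Functionals in Finite Deformation Elasticity and Grid Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study descent methods for barrier functionals on orientation-preserving piecewise affine deformations with prescribed boundary values. The convergence estimate of Garanzha and Kaporin deteriorates with the number $M$ of cells, exponentially so for neo-Hookean materials. We measure the gradient in a norm scaled by the current cells and obtain an estimate that does not involve the grid. Suppose that the density controls the Kirchhoff stress and its derivative, the grid is quasi-uniform, and the initial deformation is invertible with bounded distortion. Then accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ feasible steps, and the total number of Poisson solves is also bounded independently of $M$. With an optimal multigrid preconditioner, the work is linear in $M$; the constant in this bound is exponential in $1/\varepsilon$. The main tool is a discrete Lipschitz truncation whose Lipschitz constant does not depend on the shape of the cells. For bounded initial energy, we also prove two bounds that are polynomial in $1/\varepsilon$. The same accuracy is reached on any grid with $O((\varepsilon^{-2}+M^{1/3}\varepsilon^{-4/3})\log M)$ linear solves. For all self-consistent densities on shape-regular grids, a weaker scaled criterion is met in $\varepsilon^{-2}M\log^{O(1)}M$ operations.

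*Keywords:* nonlinear optimization, gradient method, finite deformation elasticity, barrier functionals, grid-independent convergence, Lipschitz truncation.

## 1. INTRODUCTION

Let $\Omega_\xi\subset\mathbb R^d$, $d=2$ or $3$, be a polyhedral Lipschitz domain of unit volume, partitioned into simplices $\mathcal S_1,\dots,\mathcal S_M$ of volumes $v_i$. Elastostatics and variational grid generation both lead to minimizing $\int\varphi(\nabla_\xi x)\,d\xi$ over continuous piecewise affine deformations $x(\xi)$ with prescribed boundary values. Let the $d$-by-$N$ matrix $R$ collect the images of the interior nodes, and let $A_i(R)$ be the Jacobian matrix on $\mathcal S_i$. The functional becomes

$$\Phi(R)=\sum_{i=1}^M v_i\,\varphi(A_i(R)).\tag{1}$$

The density $\varphi$ is finite only on an open set $\mathcal A$ of matrices with positive determinant, and $R$ is called *feasible* if all $A_i(R)\in\mathcal A$. Adding a constant, we assume that $\varphi\ge1$.

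Garanzha and Kaporin [1, Theorem 4] considered self-consistent densities, for which a function $\omega(\varphi(A))$ bounds the Hessian matrix near $A$. They proved that gradient descent with explicit step sizes remains feasible, that $\nabla\Phi(R^k)\to0$, and that, for large $k$,

$$\min_{l\le k}\|\nabla\Phi(R^l)\|^2\le \mathrm{const}\cdot\frac{\Phi(R^0)\,\omega(\Phi(R^0)/v)}{k+1},\qquad v=\min_i v_i.\tag{2}$$

Since $\Phi(R^0)/v\ge M$, this estimate degrades under refinement. For a logarithmic barrier, the constant in (2) and the inverse of the prescribed step are exponential in $M$ (Remark 1).

Later work does not remove the dependence on the grid.

- Hinder and Ye [2] showed that adaptive steps turn exponential iteration bounds for nonconvex logarithmic barriers into polynomial ones.
- Goldfarb, Lai, Lin, and Zhang [3] proved an $O(\varepsilon^{-2})$ bound, in a local quadratic norm, for nonconvex self-concordant functions. Where this theory applies to (1), the factors $v_i$ produce a self-concordance constant of order $M^{1/2}$.
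- Laplacian and modified Newton preconditioners perform well in practice [4, 5], but we know of no grid-independent global bound for them.
- The closest method to ours is the steepest descent in $W^{1,\infty}$ used in shape optimization by Deckelnick, Herbert, and Hinze [6, 7]. They prove that the derivative tends to zero, with each direction defined as the exact solution of a constrained convex problem. Bounds on the iterated mappings are assumed where the convergence of the shapes is studied.

We measure stationarity by the residual $\eta(R)$, the dual norm of $\nabla\Phi/\Phi$ with respect to the largest relative change of a cell. If the change of $A$ by $C$ is measured by $\|CA^{-1}\|$, then $\eta$ is the relative residual of the discrete equilibrium equations for the Cauchy stress, tested with Lipschitz fields. We call it the *spatial* residual. Put $\Delta=\log\Phi(R^0)$. On every simplicial grid, descent along directions that achieve a fixed fraction of the steepest slope satisfies

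$$\min_{l\le k}\eta(R^l)^2\le \mathrm{const}\cdot\frac{1+\Delta}{k+1},\tag{3}$$

where the constant is independent of the grid (Theorem 1).

The main result, Theorem 2, is that computing the directions brings in no hidden dependence on the grid. It assumes that $\varphi$ controls the Kirchhoff stress and its derivative, that the grid is quasi-uniform, and that the initial deformation is invertible with bounded distortion. A spatial residual below $\varepsilon$ is then obtained with a number of Poisson solves that is bounded independently of $M$. The solves can be replaced by multigrid cycles, so the total work is $O(M)$ for each fixed $\varepsilon$. This order in $M$ cannot be improved. No convexity, smallness of the data, or regularity of a solution is assumed. To our knowledge, this is the first result of this kind for (1).

The difficulty is that Poisson solves control a direction in the mean square, whereas feasibility requires control on every cell. We bridge the gap by a Lipschitz truncation [8], used as a step of the algorithm. The finite element truncation of Diening, Kreuzer, and Süli [9] has a Lipschitz constant that depends on the shape of the cells. This would make the argument circular: the distortion of the iterates is bounded in terms of the quality of the directions, which would in turn depend on the distortion. Lemma 4 gives a truncation whose Lipschitz constant is independent of the shapes.

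Our bound for the constant in $O(M)$ is exponential in $1/\varepsilon$, and is polynomial if the distortion of the iterates stays bounded. Theorems 3 and 4 give unconditional polynomial bounds by adapting tools from network flow algorithms. Theorem 3 gives nearly linear work for all the densities of [1] on shape-regular grids, but for a weaker residual. Theorem 4 covers the spatial residual on arbitrary grids, with a factor $M^{1/3}\log M$ in the number of linear solves. We do not obtain linear work and polynomial dependence on $1/\varepsilon$ simultaneously for the spatial residual. All the uniform estimates concern $\eta$ rather than the Euclidean norm of the gradient and, like (2), they certify stationarity rather than global minimality.

## 2. LOCAL NORMS AND THE RESIDUAL OF THE GRID FUNCTIONAL

We write $(U,V)=\operatorname{tr}V^TU$ and $\|U\|=(U,U)^{1/2}$; the spectral norm is $\|\cdot\|_2$. Arithmetic operations, square roots, integer parts, and evaluations of $\varphi$, $\nabla\varphi$, and $\omega$ have unit cost.

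### 2.1. Assumptions on the Local Distortion Function

**Property 1.** The function $\varphi\ge1$ is continuously differentiable on $\mathcal A$. There are a constant $K\ge2$ and, for each $A\in\mathcal A$, an inner-product norm $|\cdot|_A$ on matrices such that $|C|_A\le1/K$ implies $A+C\in\mathcal A$ and

$$\varphi(A+C)\le\varphi(A)+(\nabla\varphi(A),C)+\frac K2\,\varphi(A)\,|C|_A^2.$$

We use two sufficient conditions, both for $\varphi\in C^2(\mathcal A)$. The first is contained in Property 3 of [1].

**Property 1a** (self-consistency). There is a nondecreasing function $\omega\ge1$ such that $\|C\|\le1/\omega(\varphi(A))$ implies $A+C\in\mathcal A$ and $\|\nabla^2\varphi(A+C)\|_2\le\omega(\varphi(A))$.

**Property 1b** (stress control). We have $\mathcal A=\{\det A>0\}$ and, for some $K_0$ and all matrices $X$,

$$|(\nabla\varphi(A),XA)|\le K_0\varphi(A)\|X\|,\qquad \nabla^2\varphi(A)[XA,XA]\le K_0\varphi(A)\|X\|^2.$$

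The first inequality is Ball's condition on the Kirchhoff stress [10], and the second is its second-order analogue.

**Lemma 1.** *Property 1a implies Property 1 with $K=2$ and the reference norm*

$$|C|_A=\omega(\varphi(A))\,\|C\|.\tag{4}$$

*Property 1b implies Property 1 with $K=\max(2,11K_0)$ and the spatial norm*

$$|C|_A=\|CA^{-1}\|.\tag{5}$$

**Proof.** In the first case, the Taylor remainder is at most $\omega\|C\|^2/2=|C|_A^2/(2\omega)\le\varphi(A)|C|_A^2$.

In the second case, put $E=CA^{-1}$ and $A_t=(I+tE)A$ for $0\le t\le1$. Since $\|E\|\le1/2$, we have $\det A_t>0$ and $C=X_tA_t$, where $X_t=E(I+tE)^{-1}$ and $\|X_t\|\le2\|E\|$. Hence $\frac d{dt}\log\varphi(A_t)\le2K_0\|E\|\le1$. It follows that

$$\frac{d^2}{dt^2}\varphi(A_t)\le4\exp(1)K_0\,\varphi(A)\|E\|^2\le K\varphi(A)\|E\|^2.\qquad\square$$

### 2.2. Examples of Local Distortion Functions

For real $s$, put $t_s(A)=\operatorname{tr}[(A^TA)^s]$.

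**Lemma 2.** *Let $F$ be a finite sum, with positive coefficients, of products of real powers of $\det A$ and of the functions $t_s$. Then $1+F$ has Property 1b. If also $F(A)\ge c\|A\|^p$ for some $c,p>0$, then $F-c_1\log\det A+c_2$ has Property 1b for every $c_1>0$ and all sufficiently large $c_2$.*

**Proof.** Consider the positive functions $f$ for which the first two derivatives of $X\mapsto f((I+X)A)$ at $X=0$ are bounded by a fixed multiple of $f(A)$. This class contains $\det A$ and is closed under products, real powers, and positive linear combinations.

To see that it contains $t_s$, let $X$ be complex with $\|X\|_2\le1/4$, and put $G=(I+X)^T(I+X)$. Then $\|G-I\|_2\le9/16$. Every eigenvalue of $A^TGA$ therefore has the form $|Ay|^2(1+z)$ with $|y|=1$ and $|z|\le9/16$. Thus $\operatorname{tr}[(A^TGA)^s]$ is holomorphic in $X$ and is bounded by $c(s,d)\,t_s(A)$. Cauchy's estimates give the claim.

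Finally, the derivatives of $X\mapsto\log\det((I+X)A)$ do not depend on $A$, and $F-c_1\log\det A+c_2\ge1+F/2$ for large $c_2$. $\square$

Since $\operatorname{tr}[(\operatorname{cof}A^T\operatorname{cof}A)^s]=(\det A)^{2s}t_{-s}(A)$, the lemma covers neo-Hookean, Mooney–Rivlin, and Ogden materials with positive coefficients and volumetric term $c\,(\det A)^2-c_1\log\det A$. It also covers

$$\frac{\|A\|^2}{2}-\log\det A,\qquad \frac\vartheta2\Big(\det A+\frac1{\det A}\Big)+(1-\vartheta)\frac{(\|A\|^2/d)^{d/2}}{\det A},\quad 0<\vartheta<1,\tag{6}$$

which are the two model densities of [1] with unit target size. The quasi-isometric density of [1] has a smaller feasible set and is covered by Property 1a.

**Remark 1.** For the first density in (6), take $A=\operatorname{diag}(1,\dots,1,s)$ with $0<s\le1$. Property 1a forces $\omega(\varphi(A))\ge1/s\ge\exp(\varphi(A)-d/2)$. Hence $\omega(\Phi/v)\ge\exp(M-d/2)$ for $M\ge 2$. The step prescribed in [1] is inversely proportional to this quantity.

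### 2.3. Global Characterization of the Residual

For a $d$-by-$N$ matrix $S$, let $C_i(S)$ be the gradient on $\mathcal S_i$ of the piecewise affine field that has interior nodal values $S$ and vanishes on the boundary. Thus $A_i(R+S)=A_i(R)+C_i(S)$. For feasible $R$, write $A_i=A_i(R)$ and define

$$\|S\|_R=\max_i|C_i(S)|_{A_i},\qquad g=\frac{\nabla\Phi(R)}{\Phi(R)},\qquad \eta(R)=\max_{\|S\|_R\le1}(g,S).\tag{7}$$

Clearly, $\eta(R)=0$ exactly at the stationary points. The norms (4) and (5) give the *reference* and the *spatial* residual, respectively. If both Properties 1a and 1b hold, then $\|A^{-1}\|_2\le\omega(\varphi(A))$, so the reference residual does not exceed the spatial one.

Suppose that the deformation is a homeomorphism onto $\overline\Omega_x$. Let $s(x)$ be the piecewise affine field with nodal values $S$ on the deformed grid. Then $\nabla_xs=C_i(S)A_i^{-1}$ on the $i$th cell, and

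$$(\nabla\Phi(R),S)=\int_{\Omega_x}(\sigma,\nabla_xs)\,dx,\qquad \sigma=\frac{\nabla\varphi(A)A^T}{\det A},\tag{8}$$

where $\sigma$ is the Cauchy stress. This is the interpretation of the spatial residual given in the introduction.

Put $p_i=v_i\varphi(A_i)/\Phi(R)$, so that $\sum p_i=1$.

**Lemma 3.** *Under Property 1, for all $A\in\mathcal A$ and all $C$,*

$$|(\nabla\varphi(A),C)|\le2K\varphi(A)|C|_A.\tag{9}$$

*In particular, $\eta(R)\le2K$. If $\|S\|_R\le1/K$, then $R-S$ is feasible and*

$$\Phi(R-S)\le\Phi(R)\Big(1-(g,S)+\frac K2\sum_ip_i|C_i(S)|_{A_i}^2\Big).\tag{10}$$

**Proof.** Let $|C|_A=1/K$, with the sign chosen so that $(\nabla\varphi(A),C)\le0$. Since $\varphi(A+C)>0$, Property 1 gives $|(\nabla\varphi(A),C)|\le(1+1/(2K))\varphi(A)\le 2\varphi(A)$. This proves (9) by homogeneity. Summing Property 1 over the cells gives (10). $\square$

### 2.4. Lipschitz Truncation on a Distorted Grid

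**Lemma 4.** *Let a bounded polyhedral Lipschitz domain $\Omega$ be triangulated by simplices $T_1,\dots,T_M$ of arbitrary shape, with diameters $D_i$ and smallest altitudes $\rho_i$. Let $\ell\ge\max_iD_i^2/\rho_i$. Let $u$ be a continuous piecewise affine function that vanishes on $\partial\Omega$ and satisfies $|\nabla u|\le1+e_i$ on $T_i$, where $e_i\ge0$.*

*Then one can construct in $O(M)$ operations a function $\tilde u$ in the same finite element space such that $|\nabla\tilde u|\le c_\Omega$ on every cell, and the cells on which $\tilde u$ differs from $u$ have total volume at most*

$$13^d\ell^d\sum_ie_i^2.\tag{11}$$

*The number $c_\Omega$ and the constant in $O(M)$ depend only on $\Omega$.*

**Proof.** Here $c$ denotes constants that depend only on $\Omega$. Extend $u$ by zero, and note that $D_i\le\ell$. Choose the origin and a cube $Q_0=[0,2^J\ell)^d$ of side at most $c(\ell+\operatorname{diam}\Omega)$ that contains all points within $2\ell$ of $\Omega$ in the maximum norm. Let $\mathcal L=Q_0\cap\ell\mathbb Z^d$. Since $|\Omega|\le M\ell^d$, the set $\mathcal L$ has $O(M)$ points. For $a\in\mathcal L$, put $U_a=\{y:|y-a|_\infty<3\ell/2\}$.

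*Step 1: good and bad points.* Let $b_i$ be the barycenter of $T_i$. Call a half-open dyadic cube $Q$ of side $2^j\ell$, $j\ge0$, *heavy* if

$$\sum_{b_i\in Q}e_i^2\ge2^{jd}.$$

Call $a\in\mathcal L$ *bad* if it lies in the concentric dilate $7Q$ of a heavy cube, and *good* otherwise.

Let $a$ be good. A cell meeting $U_a$ has its barycenter in a cube $Q$ of side $\ell$ with $a\in7Q$. This cube is not heavy, so $e_i<1$. Therefore

$$|\nabla u|\le2\quad\text{on }U_a\text{ and on every cell meeting }U_a.\tag{12}$$

For $r\ge\ell$, take $j$ with $r\le2^j\ell<2r$. The barycenters of the cells meeting the ball $B(a,r)$ lie in at most $5^d$ dyadic cubes of side $2^j\ell$, none of which is heavy. Since $|T_i|\le\ell^d$ and $1+e_i\le2+e_i^2$, we obtain

$$\int_{B(a,r)}|\nabla u|\,dy\le cr^d.$$

By (12), this also holds for $r<\ell$. Poincaré's inequality on the balls $B(a,2^{-m}r)$, $m\ge0$, and the continuity of $u$ now give

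$$\int_{B(a,r)}|u-u(a)|\,dy\le cr^{d+1}\qquad(r>0).\tag{13}$$

For good points $a$ and $a'$, it follows that

$$|u(a)-u(a')|\le c|a-a'|,\qquad |u(a)|\le c\operatorname{dist}(a,\partial\Omega).\tag{14}$$

For the first bound, average over $B(a,r)\subset B(a',2r)$ with $r=|a-a'|$. The second is trivial if $a\notin\Omega$. Otherwise, apply (13) with $r=2\operatorname{dist}(a,\partial\Omega)$. Because $\Omega$ is Lipschitz, $u$ vanishes on a fixed fraction of this ball.

*Step 2: Lipschitz values on the lattice.* Call $a\in\mathcal L$ a *rim point* if $U_a$ contains a boundary node of the triangulation. Set $z_a=0$ at the rim points and $z_a=u(a)$ at the remaining good points.

Rim points lie within $c\ell$ of $\partial\Omega$, and distinct lattice points are at least $\ell$ apart. By (14), the values just assigned satisfy $|z_a-z_{a'}|\le\Lambda|a-a'|_1$, with $\Lambda$ depending only on $\Omega$. Extend them to $\mathcal L$ by McShane's formula

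$$z_a=\min_{a'}\,(z_{a'}+\Lambda|a-a'|_1),\tag{15}$$

where $a'$ ranges over the points already assigned. The extension has the same Lipschitz constant. Moreover, $|z_a-u(a)|\le c\ell$ at every good point, including the good rim points.

*Step 3: gluing.* Let $\chi_a$ be the tensor-product quadratic B-spline centered at $a$, which vanishes outside $U_a$. On $\overline\Omega$, we have $\sum_{a\in\mathcal L}\chi_a=1$. Also, $\chi_a\in C^{1,1}$, with $|\nabla\chi_a|\le c/\ell$ and $\|\nabla^2\chi_a\|\le c/\ell^2$. Put

$$f=\sum_{a\in\mathcal L}\chi_af_a,\qquad f_a=\begin{cases}u,&a\text{ good},\\ z_a,&a\text{ bad},\end{cases}$$

and let $\tilde u$ be the nodal interpolant of $f$. At a boundary node only rim points contribute, and each of their $f_a$ vanishes there. Thus $\tilde u=0$ on $\partial\Omega$.

Fix a cell $T_i$. The points $a$ for which $U_a$ meets $T_i$ are bounded in number and lie within $c\ell$ of each other. Let $a_0$ be one of them. By (12), each corresponding $f_a$ is affine on $T_i$ with $|\nabla f_a|\le2$. By (12) and Step 2, $|f_a-z_{a_0}|\le c\ell$ on $T_i$. Writing $f=z_{a_0}+\sum\chi_a(f_a-z_{a_0})$, we find that

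$$|\nabla f|\le c,\qquad\|\nabla^2f\|\le c/\ell\quad\text{on }T_i.$$

Hence $f$ differs from its linear Taylor polynomial at $b_i$ by at most $cD_i^2/\ell$ on $T_i$. The barycentric coordinates have gradients of length at most $1/\rho_i$. Consequently,

$$|\nabla\tilde u|\le c+c\,\frac{D_i^2}{\ell\rho_i}\le c_\Omega\quad\text{on }T_i.$$

*Step 4: the exceptional set.* If $T_i$ meets no $U_a$ with $a$ bad, then $\tilde u=u$ on $T_i$. Otherwise, $T_i\subset13Q$ for some heavy cube $Q$, and hence for a maximal heavy cube. The maximal heavy cubes are disjoint, and each satisfies $|Q|\le\ell^d\sum_{b_i\in Q}e_i^2$. This proves (11).

*Step 5: the cost.* Only subcubes of $Q_0$ need to be examined. Indeed, a cube disjoint from $Q_0$ is not heavy. If a cube containing $Q_0$ is heavy, then so is $Q_0$, and all points are bad.

One pass up the dyadic tree finds the heavy cubes. Since $7Q$ is a union of $7^d$ cubes of the same generation, one pass down marks the bad points. The bounding box of a cell contains at most $2^d$ lattice points, so all the values $u(a)$ are found in $O(M)$ operations. The minimum in (15) separates in the coordinates and is computed by one forward and one backward sweep along each axis. Finally, each nodal value of $f$ involves a bounded number of terms. $\square$

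## 3. ITERATIVE MINIMIZATION OF THE FUNCTIONAL

Throughout this section, $R^0$ is feasible and $\Delta=\log\Phi(R^0)\ge0$. We measure the distortion of a grid by

$$L(R)=\max_i\max\{\|A_i\|,\ \|A_i^{-1}\|,\ \varphi(A_i)\}.$$

### 3.1. The General Case

Fix $0<\theta\le1$, and consider the process

$$R^{k+1}=R^k-\alpha_kS_k,\qquad \alpha_k=\frac{\gamma_k}{2K^2},\qquad \gamma_k=(g(R^k),S_k),\tag{16}$$

where the directions satisfy

$$\|S_k\|_{R^k}\le1,\qquad \gamma_k\ge\max\Big\{0,\ \theta\,\eta(R^k)-\frac1{k+1}\Big\}.\tag{17}$$

A maximizer in (7) satisfies (17) with $\theta=1$. The number $\bar\eta_k=(\gamma_k+1/(k+1))/\theta$ is a computable upper bound for $\eta(R^k)$.

**Theorem 1.** *Assume Property 1. On any simplicial grid, the iterates (16), (17) are feasible, $\Phi(R^k)$ is nonincreasing, and*

$$\sum_{k\ge0}\eta(R^k)^2\le\sum_{k\ge0}\bar\eta_k^2\le\frac{8K^2\Delta+4}{\theta^2}.\tag{18}$$

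*For the spatial norm, we also have*

$$L(R^k)\le L(R^0)\exp\big(3\sqrt{k\Delta}\big),\tag{19}$$

*and, if the initial deformation is a homeomorphism onto $\overline\Omega_x$, then so are all the subsequent ones.*

**Proof.** By Lemma 3, $\gamma_k\le2K$, so $\alpha_k\le1/K$. Thus $R^{k+1}$ is feasible, and (10) gives

$$\Phi(R^{k+1})\le\Phi(R^k)\Big(1-\alpha_k\gamma_k+\frac K2\alpha_k^2\Big)\le\Phi(R^k)\exp\Big(-\frac{\gamma_k^2}{4K^2}\Big).$$

Since $\Phi\ge1$, we get $\sum\gamma_k^2\le4K^2\Delta$. Together with $\sum(k+1)^{-2}<2$, this proves (18). By the Cauchy–Schwarz inequality, it also gives

$$\sum_{l<k}\alpha_l\le\frac{\sqrt{k\Delta}}K.$$

For the spatial norm, one step multiplies $A_i$ on the left by $I-\alpha_kE$ with $\|E\|\le1$. As $\alpha_k\le1/2$, the norms $\|A_i\|$ and $\|A_i^{-1}\|$ grow by a factor of at most $\exp(2\alpha_k)$. By Property 1 and (9), the value $\varphi(A_i)$ grows by a factor of at most $1+2K\alpha_k+K\alpha_k^2/2\le\exp(3K\alpha_k)$. Multiplying these bounds proves (19).

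Finally, let $s_k$ be the field on the deformed grid that corresponds to $S_k$, extended by zero. It is 1-Lipschitz on $\mathbb R^d$. Hence $\mathrm{id}-\alpha_ks_k$ is a homeomorphism of $\mathbb R^d$ that fixes every point outside $\Omega_x$. The new deformation is the composition of this map with the old one. $\square$

Estimate (3) is immediate from (18).

**Remark 2.** The qualitative conclusion of [1] is retained. On a fixed grid, $\varphi(A_i(R^k))\le\Phi(R^0)/v_i$. For the reference norm, this gives $\|S\|_{R^k}\le c\|S\|$ with $c$ independent of $k$. The same holds for the spatial norm if $\|A^{-1}\|$ is bounded on the sublevel sets of $\varphi$, as it is for (6). Then $\|\nabla\Phi(R^k)\|\le c\,\Phi(R^0)\eta(R^k)\to0$. Moreover, (18) remains valid if further steps that decrease $\Phi$, such as Newton steps, are inserted between the steps (16).

### 3.2. The Use of a Fixed Preconditioner

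Assume Property 1b, and use the spatial norm. Let the grid be quasi-uniform:

$$\operatorname{diam}\mathcal S_i\le h,\qquad\text{all altitudes of }\mathcal S_i\text{ are at least }qh,\tag{20}$$

where $q>0$ is fixed. Let $\Omega_x$ be a bounded polyhedral Lipschitz domain. In this subsection, $c$, $c_1$, and $c_*$ depend only on $K$, $q$, and $\Omega_x$.

Let $H$ be the stiffness matrix of the Dirichlet Laplacian on the undeformed grid, so that $(HS,S)=\sum v_i\|C_i(S)\|^2$. Let $B$ be a symmetric matrix satisfying

$$H\preceq B^{-1}\preceq\kappa H.\tag{21}$$

An exact Poisson solve corresponds to $\kappa=1$. On quasi-uniform grids, auxiliary space multigrid [11] provides a matrix $B$ that satisfies (21) with $\kappa$ independent of $h$ and is applied in $O(M)$ operations.

**Lemma 5.** *Let $R$ be feasible and define a homeomorphism onto $\overline\Omega_x$. Put $L=L(R)$, and let $0<\delta\le1$. One can compute a direction $S$ with*

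$$\|S\|_R\le1,\qquad(g,S)\ge\max\{0,\ \eta(R)/c_*-\delta\},$$

*where $c_*\ge1$ depends only on $\Omega_x$. This takes $n\le c\kappa L^{4d+6}\delta^{-2}$ multiplications by $B$ and at most $cnM$ other operations.*

**Proof.** Put $E_i(Z)=C_i(Z)A_i^{-1}$. For a parameter $\beta\ge4KL$, define

$$J(Z)=-(g,Z)+\frac\beta2\sum_iv_i\big(\|E_i(Z)\|-1\big)_+^2.$$

Half the squared distance to a ball is convex and has a 1-Lipschitz gradient. Also, $\sum v_i\|E_i(Z)\|^2\le L^2(B^{-1}Z,Z)$. Thus $J$ is convex, and its gradient is $\beta L^2$-Lipschitz with respect to the norm $|Z|_B=(B^{-1}Z,Z)^{1/2}$. Perform $n$ steps

$$Z_{j+1}=Z_j-\frac1{\beta L^2}B\nabla J(Z_j),\qquad Z_0=0.$$

Convexity and the quadratic upper bound for $J$ give, for every $Z$,

$$J(Z_{j+1})\le J(Z)+\frac{\beta L^2}2\big(|Z_j-Z|_B^2-|Z_{j+1}-Z|_B^2\big).$$

Taking $Z=Z_j$ shows that $J(Z_j)$ is nonincreasing, so $J(Z_n)\le0$. Now take for $Z$ a maximizer in (7). It satisfies $J(Z)=-\eta(R)$ and $|Z|_B^2\le\kappa L^2$. Summation over $j$ yields

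$$(g,Z_n)\ge-J(Z_n)\ge\eta(R)-\frac{\beta\kappa L^4}{2n}.\tag{22}$$

Put $e_i=(\|E_i(Z_n)\|-1)_+$ and $\zeta^2=\sum v_ie_i^2$. Since $p_i\le Lv_i$, inequality (9) gives

$$|(g,Z)|\le2KL\sum_iv_i\|E_i(Z)\|\quad\text{for all }Z.\tag{23}$$

Hence $J(Z_n)\le0$ implies $\beta\zeta^2/2\le2KL(1+\zeta)\le3KL+KL\zeta^2$. Therefore

$$\zeta^2\le12KL/\beta.\tag{24}$$

By (20), the deformed cells have diameters at most $Lh$ and altitudes at least $qh/L$. Apply Lemma 4 on the deformed grid, with $\ell=L^3h/q$, to each component of $Z_n$. The result $\tilde Z$ satisfies

$$\|\tilde Z\|_R\le c_*:=\max\{1,\sqrt d\,c_{\Omega_x}\}.$$

Let $\mathcal D$ be the set of cells on which $\tilde Z$ differs from $Z_n$. We have $\det A_i\ge L^{-d}$ and $v_i\ge h^d/c$. Therefore (11) gives

$$\sum_{i\in\mathcal D}v_i\le cL^d\ell^d\sum_ie_i^2\le cL^{4d}\zeta^2.$$

On these cells, $\|E_i(Z_n-\tilde Z)\|\le c_*+2+e_i^2$. By (23) and (24),

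$$|(g,Z_n-\tilde Z)|\le cL^{4d+1}\zeta^2\le c_1L^{4d+2}/\beta.\tag{25}$$

Choose $\beta=\max\{4KL,\ 2c_1L^{4d+2}/\delta\}$ and $n=\lceil\beta\kappa L^4/\delta\rceil$. Then (22) and (25) give $(g,\tilde Z)\ge\eta(R)-\delta$. Take $S=\tilde Z/c_*$ if $(g,\tilde Z)>0$, and $S=0$ otherwise. Each evaluation of $\nabla J$, as well as the truncation, costs $O(M)$ operations. $\square$

The distortion affects the cost in Lemma 5 but not the fraction $1/c_*$ of the steepest slope. This allows the lemma to be combined with (19).

**Theorem 2.** *Assume Property 1b, (20), and (21). Let the feasible initial deformation be a homeomorphism onto $\overline\Omega_x$, and let $0<\varepsilon\le1$. Run (16) with the directions of Lemma 5 for $\delta=1/(k+1)$.*

*Within $k_\varepsilon\le c(1+\Delta)\varepsilon^{-2}$ steps, the process finds an invertible feasible deformation $R$ with $\Phi(R)\le\Phi(R^0)$ and spatial residual $\eta(R)\le\varepsilon$. The total number of multiplications by $B$ is at most*

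$$c\,\kappa\,k_\varepsilon^3\,\bar L^{\,4d+6},\qquad\text{where}\quad \bar L:=\max_{k<k_\varepsilon}L(R^k)\le L(R^0)\exp\frac{c(1+\Delta)}\varepsilon.\tag{26}$$

*The number of other operations is at most $cM$ times this bound.*

*In particular, if $\varepsilon$ is fixed and $\kappa$ and $L(R^0)$ are bounded, then (26) is bounded independently of the grid. If, in addition, $B$ is applied in $O(M)$ operations, the total work is $O(M)$.*

**Proof.** By induction, Theorem 1 and Lemma 5 apply at every step, with $\theta=1/c_*$. Put

$$k_\varepsilon=\lceil c_*^2(8K^2\Delta+4)\varepsilon^{-2}\rceil.$$

By (18), some $k<k_\varepsilon$ has $\bar\eta_k\le\varepsilon$, and this condition can be checked during the computation. The bound for $\bar L$ follows from (19). Step $k$ uses at most $c\kappa\bar L^{4d+6}(k+1)^2$ multiplications, and summation gives (26). For the last assertion, note that $\Delta\le\log L(R^0)$. $\square$

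A scaled residual might be small merely because some cells have degenerated. The bound on $\bar L$ rules this out on fine grids, in the following sense.

**Corollary.** *Under the assumptions of Theorem 2, the Cauchy stress of the computed deformation satisfies*

$$\Big|\int_{\Omega_x}(\sigma,\nabla\psi)\,dx\Big|\le\Phi(R^0)\big(\varepsilon\|\nabla\psi\|_\infty+c\,\bar L^3h\,\|\nabla^2\psi\|_\infty\big)\tag{27}$$

*for every $\psi\in C_c^2(\Omega_x;\mathbb R^d)$.*

*Suppose also that $\kappa$ and $L(R^0)$ are bounded as $h\to0$ and that $B$ is applied in $O(M)$ operations. Then, for every $\nu>0$, the right-hand side of (27) can be made $O(\|\psi\|_{C^2}/\log M)$ in $O(M^{1+\nu})$ operations.*

**Proof.** Let $s$ be the interpolant of $\psi$ on the deformed grid. As in Step 3 of Lemma 4,

$$\|\nabla s-\nabla\psi\|_\infty\le c\bar L^3h\|\nabla^2\psi\|_\infty.$$

By (9), $\int\|\sigma\|\,dx\le2K\Phi(R)$. Now (27) follows from (7) and (8).

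For the second assertion, take $\varepsilon=c_\nu/\log(1/h)$ with $c_\nu$ large. By (26), $\bar L\le L(R^0)h^{-\nu'}$, where $\nu'$ can be made as small as desired. It remains to note that $M$ is of order $h^{-d}$. $\square$

### 3.3. The Case of a Self-Consistent Function φ

We now assume only Property 1a and use the reference norm. The direction problem then reduces, up to a constant factor, to an uncapacitated minimum cost flow problem.

For a connected graph with positive edge costs $w_{aa'}$ and a vector $b$ with zero sum, the minimum cost of a flow with demands $b$ is, by duality,

$$\operatorname{OPT}(b)=\max\{(b,u):|u_a-u_{a'}|\le w_{aa'}\text{ on every edge}\}.$$

We use the following result of Fox [12, Sections 4, 5], which builds on Sherman's preconditioning of this problem [13]. For a graph with $m$ edges and arbitrary positive costs, one can construct deterministically, in $m\log^{O(1)}m$ operations, a linear map $P$ such that

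$$\operatorname{OPT}(b)\le\|Pb\|_1\le\lambda\operatorname{OPT}(b),\qquad\lambda=O(\log^3m),\tag{28}$$

for all $b$ with zero sum. Both $P$ and $P^T$ can be applied in $m\log^{O(1)}m$ operations.

**Theorem 3.** *Assume Property 1a. Let every altitude of $\mathcal S_i$ be at least $q\operatorname{diam}\mathcal S_i$, and let $0<\varepsilon\le1$. From any feasible $R^0$, process (16) can be implemented so that it finds a feasible $R$ with $\Phi(R)\le\Phi(R^0)$ and reference residual $\eta(R)\le\varepsilon$ in*

$$c(q)\,(1+\Delta)\,\varepsilon^{-2}\,M\log^{O(1)}(2M)$$

*operations. The bound does not depend on $\omega$ or on $L(R^0)$.*

**Proof.** At the current iterate, put $\omega_i=\omega(\varphi(A_i))$. Give each grid edge $aa'$ the cost

$$w_{aa'}=\min\{\operatorname{diam}\mathcal S_i/\omega_i:\ \mathcal S_i\text{ contains the edge}\}.$$

Merge all the boundary nodes into one root, discard loops, and keep the cheapest of any parallel edges. The resulting graph is connected and has $O(M)$ edges.

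Let $b^j$ be the $j$th row of $g$, completed at the root so that its sum is zero. If $\|S\|_R\le1$, then each row of $S$ satisfies the edge constraints. Hence $\eta(R)\le\sum_j\operatorname{OPT}(b^j)$.

Define $u^j=P^T\operatorname{sign}(Pb^j)$, and subtract a constant so that it vanishes at the root. By (28),

$$(b^j,u^j)=\|Pb^j\|_1\ge\operatorname{OPT}(b^j),\qquad |u^j_a-u^j_{a'}|\le\|P(\mathbf 1_a-\mathbf 1_{a'})\|_1\le\lambda w_{aa'}.$$

Expanding $u^j$ in barycentric coordinates gives $|\nabla u^j|\le d\lambda/(q\omega_i)$ on $\mathcal S_i$. The matrix $U$ with rows $u^j$ therefore satisfies

$$(g,U)\ge\eta(R),\qquad\|U\|_R\le d^{3/2}\lambda/q.$$

Thus $S=\theta U$ satisfies (17) with $\theta=q/(d^{3/2}\lambda)$. By (18), $O(q^{-2}\lambda^2(1+\Delta)\varepsilon^{-2})$ steps suffice. Each step costs $M\log^{O(1)}(2M)$ operations. $\square$

The reference residual is a weaker criterion than the spatial one, and we do not claim (27) for it.

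### 3.4. The Use of Reweighted Preconditioners

Finally, we obtain a polynomial bound for every norm in Property 1, with no restriction on the grid. The weight updates below follow the width reduction technique of Christiano, Kelner, Mądry, Spielman, and Teng [14]; see also [15, 16] for convex problems.

At a feasible $R$, put $r_i(S)=|C_i(S)|_{A_i}$. For positive weights $w_i$, let $H_w$ be the matrix of the quadratic form $\sum w_ir_i(S)^2$. For the norms (4) and (5), it consists of $d$ copies of a scalar finite element stiffness matrix. If $g\ne0$, then

$$\mathcal E(w)=\min\Big\{\sum_iw_ir_i(S)^2:\ (g,S)=\varepsilon\Big\}\tag{29}$$

is attained at $S=\varepsilon H_w^{-1}g/(g,H_w^{-1}g)$, which requires one linear solve.

Set $W=\max\{4,\lceil(M/\varepsilon)^{1/3}\rceil\}$ and $n=\lceil\varepsilon W\rceil$. Start with $w_i=p_i+1/M$, and repeat the following, where $S$ solves (29) for the current weights.

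1. If $\mathcal E(w)\ge\sum w_i$, stop.
2. Otherwise, if $r_j(S)>W$ for some $j$, double this one weight $w_j$.
3. Otherwise, accept $S$ and replace each $w_i$ by $w_i(1+r_i(S)/W)$. After $n$ acceptances, return the mean $\bar S$ of the accepted directions.

**Lemma 6.** *Let $g\neq0$ and $0<\varepsilon\le1$. The procedure uses $O(1+M^{1/3}\varepsilon^{2/3})$ linear solves. If it stops in item 1, then $\eta(R)\le\varepsilon$. Otherwise,*

$$(g,\bar S)=\varepsilon,\qquad\sum_ip_ir_i(\bar S)^2\le10,\qquad\|\bar S\|_R\le\varepsilon^{-1}\log_2(10M).\tag{30}$$

**Proof.** A maximizer in (7), multiplied by $\varepsilon/\eta$, is admissible in (29). Hence $\mathcal E(w)\le(\varepsilon/\eta)^2\sum w_i$, which proves the assertion about stopping.

Let $\tau$ be the total weight added so far by doubling. By the Cauchy–Schwarz inequality and $\mathcal E(w)<\sum w_i$, an acceptance multiplies $\sum w_i$ by at most $1+1/W$. Since $n\le W$, we always have

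$$\sum_iw_i\le3(2+\tau).$$

For the minimizer $S$ and any admissible $S'$, orthogonality gives

$$\sum_iw_ir_i(S')^2=\mathcal E(w)+\sum_iw_ir_i(S'-S)^2.$$

Also, $r_j(S'-S)^2+r_j(S')^2\ge r_j(S)^2/2$. Therefore doubling $w_j$ in item 2 increases $\mathcal E$ by at least $w_jW^2/2$. Acceptances do not decrease $\mathcal E$, so $\mathcal E(w)\ge\tau W^2/2$.

At every solve that does not lead to stopping, we thus have $\tau W^2/2<3(2+\tau)$. Since $W\ge4$, this gives $\tau\le20/W^2$. Each doubling adds at least $1/M$ to $\tau$, so there are at most $20M/W^2+1$ doublings. Both $M/W^2$ and $n$ are $O(1+M^{1/3}\varepsilon^{2/3})$.

If $\bar S$ is returned, then $\tau\le5/4$ and $\sum w_i\le10$ throughout. Every accepted direction satisfies $\sum p_ir_i(S)^2\le\mathcal E(w)\le10$, and the same bound holds for $\bar S$ by convexity. Finally, $1+t\ge2^t$ on $[0,1]$. The final weights therefore satisfy

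$$10\ge w_i\ge M^{-1}\,2^{\,n\,r_i(\bar S)/W}.$$

Since $n\ge\varepsilon W$, the last inequality in (30) follows. $\square$

The direction has the form $\bar S=B_k\nabla\Phi(R^k)$, where $B_k$ is a positive combination of matrices $H_w^{-1}$ and is therefore symmetric positive definite. Consider the preconditioned gradient method

$$R^{k+1}=R^k-\alpha B_k\nabla\Phi(R^k),\qquad\alpha=\frac{\varepsilon}{10K\log_2(10M)},\tag{31}$$

terminated when $g=0$ or when the procedure stops in item 1.

**Theorem 4.** *Assume Property 1, and let $0<\varepsilon\le1$. On any simplicial grid and from any feasible $R^0$, the iterates (31) are feasible and decrease $\Phi$. The process terminates at a point with $\eta(R)\le\varepsilon$ after*

$$O\Big(K(1+\Delta)\log(10M)\,\big(\varepsilon^{-2}+M^{1/3}\varepsilon^{-4/3}\big)\Big)$$

*linear solves, with an absolute implied constant.*

**Proof.** By (30), $\|\alpha\bar S\|_{R^k}\le1/K$. Lemma 3 gives feasibility and

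$$\Phi(R^{k+1})\le\Phi(R^k)\,(1-\alpha\varepsilon+5K\alpha^2)\le\Phi(R^k)\exp(-\alpha\varepsilon/2).$$

Since $\Phi\ge1$, at most $2\Delta/(\alpha\varepsilon)$ steps are made. The procedure is called at most one more time than this, and Lemma 6 bounds the cost of each call. $\square$

For comparison, suppose that the initial weights are kept fixed at each step. Then one has only $\|S\|_R\le\sqrt{2M}$, and (10) leads to $O(K(1+\Delta)(\varepsilon^{-2}+M^{1/2}\varepsilon^{-1}))$ solves. This has the order given by self-concordant damping as in [3], where the criterion is a stronger quadratic norm. For the residual $\eta$, Theorem 4 lowers the exponent of $M$ from $1/2$ to $1/3$. Up to the logarithm, its bound is smaller whenever $\varepsilon>M^{-1/2}$ and is of the same order otherwise.
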